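# The Best Dependency Graph for Smooth Nonconvex Distributed Learning: Stragglers Cost Their Quadratic Mean

Claude

*Autonomous unpublished manuscript*

***Abstract*—In synchronous distributed learning, $n$ executors each hold one term of a loss function and wait for one another according to a dependency graph. We study the least worst-case training time over all update rules and all graphs chosen before the run, including random graphs, time-varying graphs and graphs with stale edges. Task times are i.i.d. with finite mean, communication is free, and the dimension is unrestricted. For mean-square smooth nonconvex losses we determine this time up to universal constants, for every distribution. It equals one full synchronization plus $K$ times the expected quadratic mean of $n$ task times, where $K$ is the iteration complexity of gradient descent. The cost per iteration can therefore stay bounded as $n$ grows if and only if task times have finite variance. In contrast, no deterministic static topology improves on the clique by more than a factor $O(\log n)$. For smooth convex losses the same lower bound holds. At high accuracy we match it within a factor $O(\sqrt{\log n})$ in general, and within a constant when some moment above the second is finite.**

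## I. Introduction

When a dataset is divided among many executors, each gradient step normally waits for the slowest of them. Neglia, Calbi, Towsley and Vardoyan [1] studied how a sparse *dependency graph* reduces this delay. Every node still waits for all its predecessors, so the iterates do not depend on the timing. Iterations become shorter, but more of them may be needed. Using an approximate throughput formula and a spectral-gap bound for one algorithm, they found that expanders can beat the clique.

Their comparison leaves the underlying design problem open. Which dependency graph is the fastest, if the update rule is also ours to choose? How much waiting is unavoidable? And which feature of the task-time distribution determines it?

We answer these questions for smooth nonconvex losses, in the worst case over the loss and its dimension. As in [1], task times are i.i.d., communication takes no time, and the graph is chosen before the run. Two quantities appear:

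$$M_n=\mathbb E\Big[\max_{i\le n}\tau_i\Big],\qquad \rho_n=\mathbb E\Bigg[\sqrt{\frac1n\sum_{i=1}^n\tau_i^2}\,\Bigg].$$

If gradient descent needs $K$ iterations, the clique takes time $KM_n$. We prove that the optimal time is of order

$$M_n+K\rho_n .$$

For the Pareto times with shape 3 used in [1], the cost per iteration is of order $n^{1/3}$ on the clique. It is at least of order $n^{1/3}/\log n$ on every deterministic static topology, and it is constant on the best graph.

The lower bound uses the fact that information and delay travel along the same paths. A graph that can collect information held by a few unknown executors must also collect rare long tasks. The upper bound uses a random graph in which, at each step, about $s$ executors are asked for an answer due $s$ steps later, for $s=1,2,4,\dots$ A second-order filter combines these stale answers with no loss in the order of the iteration count.

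Sect. II gives the model and the main statements. Sect. III proves the lower bounds, and Sect. IV constructs the optimal graph. Sect. V evaluates the results on the distributions of [1], and Sect. VI covers related work.

## II. Notation and Background

We minimize $F=\frac1n\sum_{i=1}^nF_i$, where only executor $i$ can evaluate $F_i:\mathbb R^p\to\mathbb R$. We consider two standard classes.

**(N) Nonconvex losses.** We assume $F(0)-\inf F\le\Delta$ and mean-square smoothness:
$$\frac1n\sum_i\|\nabla F_i(x)-\nabla F_i(y)\|^2\le L^2\|x-y\|^2 .$$
A solution is a point with $\|\nabla F(x)\|\le\epsilon$. We set $X=\mathbb R^p$ and $K=L\Delta/\epsilon^2$.

**(C) Convex losses.** Each $F_i$ is convex on $\mathbb R^p$ with $L$-Lipschitz gradient, and $X$ is the ball of radius $R$ around $0$. A solution is a point of $X$ with $F(x)-\min_XF\le\epsilon$. We set $K=\sqrt{LR^2/\epsilon}$.

Gradient descent, accelerated in case (C), needs $O(K)$ iterations. We assume $K\ge2$. Smoothness is what makes the question nontrivial. If the $F_i$ are only convex and Lipschitz, sampling one executor per step already attains the clique's bound of $O(1/\epsilon^2)$ iterations [2].

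A *task* $v$ is one evaluation of $F_{i(v)}$ and its gradient by executor $i(v)$. A *dependency graph* $\mathcal G$ is a finite directed acyclic graph of tasks. We write $u\prec v$ if $u$ is a strict ancestor of $v$, and require the tasks of each executor to form a chain.

A *method* draws a random seed, which determines $\mathcal G$. The query point of a task is any measurable $X$-valued function of the seed and of its ancestors' answers. The output is such a function of the seed and all the answers. This is the graph oracle model of [3], with executors attached to the tasks.

A task starts when all its predecessors have ended, and lasts $\tau_v\ge0$. The $\tau_v$ are i.i.d. with mean one and independent of the seed. The completion time is
$$T_{\mathcal G}(\tau)=\max_{v_1\prec\dots\prec v_m}\ \sum_{\ell}\tau_{v_\ell}.$$

A method is *correct* in dimension $p$ if it outputs a solution with probability at least $3/4$ on every instance of the class. It may depend on all the parameters and on the distribution of $\tau$. We study
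$$T_\epsilon=\sup_p\ \inf_{\text{correct methods}}\ \mathbb E\,T_{\mathcal G}(\tau).$$
The letters $c,C$ denote positive universal constants.

**Theorem II.1.** *In class (N), for every $n$ and every distribution of $\tau$ with mean one,*
$$c\,(M_n+K\rho_n)\le T_\epsilon\le C\,(M_n+K\rho_n).$$
*The upper bound is attained by a method that does not depend on the distribution.*

**Theorem II.2.** *In class (C), for every $n$ and every distribution of $\tau$ with mean one,*
$$c\,(M_n+K\rho_n)\le T_\epsilon\le C\Big(M_n\log(2n)+K\rho_n\sqrt{\log(2n)}\Big).$$
*The factor $\sqrt{\log(2n)}$ can be replaced by a constant depending only on the distribution in two cases: if $\mathbb E\tau^{2+\eta}<\infty$ for some $\eta>0$, and if $\mathbb P(\tau>t)=\Theta(t^{-\beta})$ with $1<\beta<2$.*

Note that $1\le\rho_n\le M_n\le\sqrt n\,\rho_n$. Jensen's inequality, the law of large numbers and Fatou's lemma show that $\sup_n\rho_n<\infty$ exactly when $\mathbb E\tau^2<\infty$.

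We need a few more estimates. Write $\tau=Q(U)$, with $Q$ nonincreasing and $U$ uniform on $(0,1)$. Define
$$h=n\int_0^{1/n}Q,\qquad \tilde\tau=h\,\mathbf 1\{U\le1/n\}+Q(U)\,\mathbf 1\{U>1/n\}.$$
Then $\tilde\tau$ is a conditional expectation of $\tau$, and $\max(1,\tilde\tau)\le h$.

**Lemma II.3.** *We have $h\le2M_n$, $\ \rho_n^2\le2\,\mathbb E\tilde\tau^2$, and $\ \mathbb E[\tau\min(\tau,\sqrt n\rho_n)]\le2\rho_n^2$.*

*Proof.* With probability at least $1/2$, one of $n$ independent copies has $U_i\le1/n$. The first such copy has conditional mean $h$. This proves the first bound.

Separating the copies with $U_i\le1/n$ from the others gives $\rho_n\le h/\sqrt n+(\int_{1/n}^1Q^2)^{1/2}$. This implies the second.

For the third, let $a_i=\tau_i/\sqrt n$, and let $A_i$ be the Euclidean norm of the other $n-1$ coordinates of $a$. Then $\|a\|\ge\sum_ia_i^2/(a_i+A_i)$, where $A_i$ is independent of $a_i$ and $\mathbb EA_i\le\rho_n$. By Jensen's inequality,
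$$\rho_n\ge n\,\mathbb E\frac{a_1^2}{a_1+\rho_n}\ge\frac{n\,\mathbb E[a_1\min(a_1,\rho_n)]}{2\rho_n}.\qquad\square$$

## III. Convergence Speed: Lower Bounds

### A. Paths that every correct method contains

A *list* is a sequence $H_1,\dots,H_m$ of nonempty sets of executors. Its *cost* is $\sum_\ell\sqrt{n/|H_\ell|}$. The graph $\mathcal G$ *traverses* the list if it contains tasks $v_1\prec\dots\prec v_m$ with $i(v_\ell)\in H_\ell$.

**Proposition III.1.** *The following hold in both classes.*

*i) Every correct method has $\mathbb E\,T_{\mathcal G}(\tau)\ge M_n/2$.*

*ii) Let $\Lambda=c_0K$, for a small universal $c_0>0$. For every $T<\infty$ there is a dimension in which every correct method with $\mathbb E\,T_{\mathcal G}(\tau)\le T$ traverses each fixed list of cost at most $\Lambda$ with probability at least $2/3$.*

*Proof.* *i)* Choose an executor $i^*$ and a sign uniformly at random. In (N), give everyone $L\|x\|^2/2$, and add $\pm2\epsilon nx_1$ to $F_{i^*}$. This is admissible because $K\ge2$. In (C), let $F_{i^*}=\pm2\epsilon nx_1/R$ and let the other terms vanish.

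No point is a solution for both signs. If $i^*$ has no task, the success probability is thus at most $1/2$. Hence the number $k$ of executors with a task satisfies $\mathbb Ek\ge n/2$. By symmetry $M_k\ge(k/n)M_n$, and the claim follows.

*ii)* We first pad the list. Give each set $H$ the *scale* $\lambda$, the least power of two with $\lambda^2\ge n/|H|$. Insert before it copies of the full set with scales $1,2,\dots,\lambda/2$. It suffices to treat the padded list, which we again call $H_1,\dots,H_m$. With $\lambda_0=1$, its scales satisfy
$$1\le\lambda_\ell\le2\lambda_{\ell-1},\qquad n/|H_\ell|\le\lambda_\ell^2,\qquad \sum_{\ell=1}^m\lambda_\ell\le B:=4\Lambda. \tag{1}$$

Divide $x$ into $\lfloor B\rfloor$ blocks $x^{(\ell)}$ of dimension $\nu$. Let the *key* $u_\ell$ be a uniformly random coordinate vector of block $\ell$, independently over $\ell$. We take
$$F_i=f_0+\sum_{\ell:\,i\in H_\ell}\frac n{|H_\ell|}f_\ell,\qquad\text{so that}\qquad F=f_0+\sum_{\ell=1}^mf_\ell .$$
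We will define these functions, and what it means for a point to *find* a key, so that:

- (a) $f_0$ involves no key, and $f_\ell$ involves only $u_{\ell-1}$ and $u_\ell$;
- (b) for $\ell\ge2$, $f_\ell$ vanishes near every point that finds neither of these two keys;
- (c) every solution finds $u_m$;
- (d) a fixed point of $X$ finds $u_\ell$ with probability at most $64B^3/\nu$.

Rescaling $x$ and $F$ preserves $K$. So we may choose the parameters of the instance freely, provided that its value of $K$ is at most $CB$, and then take $c_0$ small.

*Class (N).* Let $r_\ell=\|x^{(\ell)}/\lambda_\ell-3u_\ell\|$, with $r_0=0$. Say that $x$ finds $u_\ell$ if $r_\ell\le2$. Since $3\sqrt2>4$, at most one of the $\nu$ candidates is found, which gives (d).

Fix smooth nonincreasing functions $\psi,\phi:[0,\infty)\to[0,1]$. Let $\psi=1$ on $[0,1]$ and $\psi=0$ on $[2,\infty)$. Let $\phi$ be constant near $0$, vanish on $[8,\infty)$, and satisfy $\phi'\le-1/10$ on $[1,7]$. Set
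$$f_\ell=-\lambda_\ell\,\psi(r_{\ell-1})\,\phi(r_\ell),\qquad f_0=\sum_{\ell=1}^m\frac{\lambda_\ell}2\Big(\frac{\|x^{(\ell)}\|}{\lambda_\ell}-3\Big)_+^2 .$$
Properties (a) and (b) are immediate, and $F(0)-\inf F\le B$.

The gradient of $f_0$ is 1-Lipschitz. By (1), that of $f_\ell$ is $C/\lambda_\ell$-Lipschitz. Each block occurs in at most two of $f_1,\dots,f_m$, and the mean square over $i$ of the coefficient of $f_\ell$ is $n/|H_\ell|\le\lambda_\ell^2$. Hence mean-square smoothness holds with a universal $L$.

For (c), suppose $r_m>1$, and take the first $\ell$ with $r_\ell>1$. Put $y=x^{(\ell)}/\lambda_\ell$, and differentiate in the unit direction $(y-3u_\ell)/r_\ell$ of block $\ell$. The term $f_{\ell+1}$, if present, contributes a nonnegative amount. The terms $f_\ell$ and $f_0$ contribute at least
$$-\phi'(r_\ell)+\frac{(\|y\|-3)_+^2}{r_\ell}\ \ge\ -\phi'(r_\ell)+\frac{(r_\ell-6)_+^2}{r_\ell}\ \ge\ \frac1{10}.$$
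Thus (c) holds with $\epsilon=1/11$.

*Class (C).* Let $y_\ell=\langle u_\ell,x\rangle/\sqrt{\lambda_\ell}$, $y_0=1$, $R^2=B$ and $\eta=1/(4B)$. Say that $x$ finds $u_\ell$ if $|y_\ell|\ge\eta/2$. Set
$$f_0=0,\qquad f_\ell=\frac1{2\lambda_\ell}(y_{\ell-1}-y_\ell-\eta)_+^2 .$$
Then (a) and (b) hold. Property (d) holds because a point of $X$ has at most $4R^2/\eta^2=64B^3$ coordinates of magnitude at least $\eta/2$. By (1), each $(n/|H_\ell|)f_\ell$ has a 3-Lipschitz gradient. Separating odd and even $\ell$ shows that $L=6$ is admissible.

The minimum of $F$ is $0$, attained in $X$ with all $y_\ell=1$. If $x$ does not find $u_m$, then $\sum_\ell(y_{\ell-1}-y_\ell-\eta)_+\ge1/2$, and Cauchy–Schwarz gives $F(x)\ge1/(8B)$. Thus (c) holds with $\epsilon=1/(9B)$, and $LR^2/\epsilon=54B^2$.

*Keys cannot be guessed.* Fix a seed for which $\mathcal G$ does not traverse the list. Treat the output as the query of a final vertex that follows all tasks. Let $k(v)<m$ be the length of the longest prefix of the list traversed by the strict ancestors of $v$.

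Consider a modified run in which each task $v$ is answered after deleting the terms $f_\ell$ with $\ell\ge k(v)+2$. The remaining function involves only $u_1,\dots,u_{k(v)+1}$. It involves the last of these only if $i(v)\in H_{k(v)+1}$, in which case every descendant $v'$ has $k(v')\ge k(v)+1$. By induction, the modified query of $v$ depends only on $u_1,\dots,u_{k(v)}$.

By (d), except with probability $64B^4(|\mathcal G|+1)/\nu$, no modified query $v$ finds a key of index above $k(v)$. Here $|\mathcal G|$ is the number of tasks. When none does, the true and modified runs coincide by (b), and the output is not a solution by (c).

Some executor has at least $|\mathcal G|/n$ tasks, so $\mathbb E|\mathcal G|\le nT$. Averaging over the seed gives
$$3/4\le\mathbb P(\mathcal G\text{ traverses the list})+64B^4(nT+1)/\nu .$$
It remains to take $\nu$ large. $\square$

### B. Static topologies

Call a method *static* if, as in [1], it runs a fixed number $k$ of iterations on a fixed deterministic directed graph of executors. In each iteration every executor performs one task, after waiting for its own and its in-neighbours' previous tasks. The update rule is arbitrary.

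**Proposition III.2.** *In both classes, if the infimum defining $T_\epsilon$ is restricted to static methods, the result is at least $cKM_n/\log(2n)$.*

*Proof.* Work in the dimension given by Prop. III.1. If $\Lambda<6$, part *i)* suffices. Otherwise, take any two sets $A,A'$ of at least $n/8$ executors each. The list that repeats $A,A'$ a total of $\lfloor\Lambda/6\rfloor$ times has cost at most $\Lambda$, so it is traversed. Hence $d:=\lfloor k/\lfloor\Lambda/6\rfloor\rfloor$ is at least one, and there is a path of length at most $d$ from $A$ to $A'$.

Let $N_r(A)$ be the set reachable from $A$ in at most $rd$ steps. Choose a maximal set $A$, possibly empty, with $|A|<n/8$ and $|N_1(A)|\le2|A|$. For $i\notin A$ put $a_r=|N_r(\{i\})\setminus A|$. Since $a_0=1$, some $r\le\log_2n$ has $a_{r+1}\le2a_r$. Then $A'=A\cup N_r(\{i\})$ satisfies $|N_1(A')|\le2|A'|$. By maximality $|A'|\ge n/8$, so $|N_1(A')|>7n/8$. It follows that $|A'|>7n/16$ and $a_r\ge n/8$.

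Apply the same argument with the edges reversed. At least $3n/4$ executors both reach, and are reached from, $n/8$ executors within $d\lfloor\log_2n\rfloor$ steps. Their mutual distances are at most $D=d(2\lfloor\log_2n\rfloor+1)$. A chain can visit the slowest of them once every $D$ iterations. The expected time is therefore at least $(k/D)\cdot3M_n/4$. $\square$

### C. General dependency graphs

The next result concerns graphs alone. Its proof uses a random list that mixes sets of all sizes, so that delays of all magnitudes contribute.

**Proposition III.3.** *Suppose that a random dependency graph traverses each fixed list of cost at most $\Lambda$ with probability at least $2/3$. Then*
$$14\,\mathbb E\,T_{\mathcal G}(\tau)+2M_n\ge\Lambda\rho_n/36 .$$

*Proof.* Let $J=\lfloor\log_2h\rfloor$, $q_0=1$, and $q_j=\mathbb P(\tilde\tau\ge2^j)$ for $1\le j\le J$. The $q_j$ are nonincreasing and at least $1/n$. Define $\sigma_{-1}=0$ and
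$$\sigma_j^2=\sum_{l\le j}4^lq_l,\qquad \delta_j=\frac{4^jq_j}{\sigma_j^2},\qquad k_j=\min\Big(n,\Big\lfloor\frac{nq_j}{\delta_j}\Big\rfloor\Big).$$
Put $\sigma=\sigma_J$. Since $\sigma^2\ge\mathbb E\tilde\tau^2/4$, Lemma II.3 gives $\sigma\ge\rho_n/3$. We have $\delta_0=1$ and $k_0=n$, while $\delta_j\le4/5$ for $j\ge1$. Moreover $q_j/\delta_j=\sigma_j^2/4^j$ lies in $[1/n,4/3]$, so $k_j\ge1$ and
$$\sqrt{n/k_j}\le\sqrt2\,2^j/\sigma_j. \tag{2}$$

Let $\Gamma$ be the largest multiple of $2^J$ not exceeding $\Lambda\sigma/12$. Then $\Gamma\ge\Lambda\rho_n/36-2M_n$. It suffices to prove $\mathbb E\,T_{\mathcal G}(\tau)\ge\Gamma/14$, and we may assume $\Gamma>0$.

*Step 1: a random list.* Consider the dyadic intervals $I=(a2^j,(a+1)2^j]\subseteq(0,\Gamma]$ of levels $0\le j\le J$. Independently of each other and of $\mathcal G$, make each interval *active* with probability $\delta_j$. Let $H_I$ be a uniformly random set of $k_j$ executors if $I$ is active, and the empty set otherwise.

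The maximal active intervals tile $(0,\Gamma]$. Their sets, read from left to right, form a list. A given interval of level $j$ is maximal active with probability
$$\delta_j\prod_{l>j}(1-\delta_l)=\frac{\sigma_j^2-\sigma_{j-1}^2}{\sigma^2}.$$
By (2), the expected cost of the list is at most
$$\frac{\sqrt2\,\Gamma}{\sigma^2}\sum_j\frac{\sigma_j^2-\sigma_{j-1}^2}{\sigma_j}\le\frac{2\sqrt2\,\Gamma}{\sigma}\le\frac\Lambda4 .$$

Let $V_I=\{v:i(v)\in H_I\}$. Let $\mathcal E$ be the event that there are a tiling of $(0,\Gamma]$ by such dyadic intervals $I_1,\dots,I_m$, in increasing order, and a chain $v_1\prec\dots\prec v_m$ with $v_\ell\in V_{I_\ell}$. Markov's inequality and the hypothesis give $\mathbb P(\mathcal E)\ge\frac34\cdot\frac23=\frac12$.

*Step 2: making the tasks independent.* Condition on $\mathcal G$. For $I$ of level $j\ge1$, let $V_I'$ contain each task with probability $1-(1-q_j)^3$, independently over tasks and intervals. For every set $A$ of tasks,
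$$\mathbb P(V_I\cap A\ne\emptyset)\le\min\big(\tfrac45,\,q_j|A|\big)\le1-e^{-3q_j|A|}\le\mathbb P(V'_I\cap A\ne\emptyset).$$

A tiling uses $I$ at most once. So, given the sets attached to all other intervals, $\mathcal E$ either holds regardless of $V_I$, or has the form $\{V_I\cap A\neq\emptyset\}$. Replacing the $V_I$ by the $V_I'$ one at a time therefore cannot decrease $\mathbb P(\mathcal E)$. From now on $\mathcal E$ refers to the new sets. We also define them, in the same way, for dyadic intervals beyond $\Gamma$.

*Step 3: turning memberships into durations.* Process the tasks in topological order, defining integer weights $Y_v$ as follows. Let $a(v)$ be the largest $Y$-weight of a chain of strict ancestors of $v$, or zero if there are none. Let $I_j(v)$ be the level-$j$ interval containing $a(v)+1$, and put
$$Y_v=1+\sum_{j=1}^J2^j\,\mathbf 1\{v\in V'_{I_j(v)}\}.$$
The intervals $I_j(v)$ depend only on the memberships of earlier tasks. Hence the $Y_v$ are i.i.d.

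On $\mathcal E$, we claim that $a(v_\ell)+Y_{v_\ell}\ge\sup I_\ell$ for every $\ell$. By induction, $a(v_\ell)\ge\inf I_\ell$. If $a(v_\ell)<\sup I_\ell$, then $I_\ell$ contains $a(v_\ell)+1$, so $Y_{v_\ell}\ge|I_\ell|$. This proves the claim, and consequently $\mathbb E\,T_{\mathcal G}(Y)\ge\Gamma/2$.

*Step 4: comparison with the true durations.* Each indicator in $Y_v$ is distributed as the maximum of three independent Bernoulli($q_j$) variables. So $Y_v$ is stochastically at most $1$ plus three copies of $Y'_v=\sum_{j\ge1}2^j\chi_j$, where the $\chi_j$ are independent Bernoulli($q_j$).

We use a classical fact [4]. Among integrable random variables with given marginals, the expectation of any convex function of their sum is largest when they are all nondecreasing functions of one variable. Here that coupling gives the sum $\sum_{j\ge1}2^j\mathbf 1\{\tilde\tau\ge2^j\}\le2\tilde\tau$.

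The function $T_{\mathcal G}$ is nondecreasing, convex and positively homogeneous. Replacing one coordinate at a time, and then using conditional Jensen, we get
$$\mathbb E\,T_{\mathcal G}(Y')\le2\,\mathbb E\,T_{\mathcal G}(\tilde\tau)\le2\,\mathbb E\,T_{\mathcal G}(\tau).$$
Jensen's inequality also gives $\mathbb E\,T_{\mathcal G}(\mathbf 1)\le\mathbb E\,T_{\mathcal G}(\tau)$. By subadditivity, $\Gamma/2\le\mathbb E\,T_{\mathcal G}(Y)\le7\,\mathbb E\,T_{\mathcal G}(\tau)$. $\square$

For any $T>T_\epsilon$, every dimension has a correct method with expected time at most $T$. Propositions III.1 and III.3 give $T\ge M_n/2$ and $18T\ge c_0K\rho_n/36$. This proves the lower bounds in Theorems II.1 and II.2.

## IV. The Best Dependency Graph

### A. A multiscale graph and its throughput

Let $S=2^J\le\sqrt n$ and $\mathcal S=\{1,2,4,\dots,S/2\}$, which is empty if $S=1$. Fix batch sizes $b_s$ for $s\in\mathcal S$, and $b_0=1$. We describe the graph through a coordinator whose own work takes no time.

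The run is a sequence of *epochs*. An epoch opens with a full round, in which every executor computes one gradient. Steps $t=0,\dots,S-1$ follow. At step $t$:

1. For each *lag* $s\in\{0\}\cup\mathcal S$ with $t+s<S$, the coordinator sends $b_s$ requests to independent uniformly chosen executors. Each request consists of at most five tasks and is *due* at step $t+s$.
2. The coordinator waits for all requests due at step $t$, and updates the model.

Executors serve requests in order of issue. All the draws can be made in advance, so this is a dependency graph in the sense of Sect. II.

**Proposition IV.1.** *Assume $\sum_{s\in\mathcal S}b_s\le6S$. Let $N=5(1+\mathrm{Bin}(7n,1/n))$ be independent of $\tau$. For every $\theta>0$, the expected duration of an epoch is at most*
$$M_n+S\Big(\theta+40+\sum_{s\in\mathcal S}b_s\,\mathbb E\big[N\tau\,\mathbf 1\{N\tau>\theta s\}\big]\Big). \tag{3}$$
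*If also $b_s\le\kappa s$ for all $s\in\mathcal S$, with $\kappa\ge1$, it is at most $M_n+CS\sqrt\kappa\,\rho_n$.*

*Proof.* For a request $a$ with lag $s_a$, let $W_a$ be the total duration of all requests that its executor receives in the epoch. Let $T_t$ be the end of step $t$, and $T_{-1}$ the end of the opening round. A request due at step $t$ is answered by time $T_{t-s_a-1}+W_a$. Induction on $t$ gives
$$T_t\le T_{-1}+\theta(t+1)+\sum_{a\text{ due by step }t}(W_a-\theta s_a)_+ .$$

The epoch has at most $7S^2\le7n$ requests. So $W_a$ is stochastically at most a sum of $N$ independent task times. For $x\ge0$,
$$\Big(\sum_{k\le N}\tau_k-x\Big)_+\le\sum_{k\le N}\tau_k\mathbf 1\{N\tau_k>x\}.$$
Together with $\mathbb EN=40$, this proves (3).

For the last claim take $\theta=\sqrt\kappa\rho_n$. Then
$$\sum_{s\in\mathcal S:\ s<N\tau/\theta}b_s\le\min\Big(\frac{2\kappa N\tau}\theta,\,6S\Big)\le\frac{6\sqrt\kappa N}{\rho_n}\min(\tau,\sqrt n\rho_n).$$
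By Lemma II.3, the sum in (3) is at most $12\sqrt\kappa\,\mathbb E[N^2]\rho_n$. Every moment of $N$ is bounded uniformly in $n$. $\square$

### B. Nonconvex losses

We take $b_s=s$. With first differences of stale gradients, the variance bound would grow with the number of lags. We use second differences, whose contributions telescope.

Let $x_0,\dots,x_S$ be the iterates of an epoch. The opening round is at $x_0$, and the next epoch starts from $x_S$. Put $g_i(t)=\nabla F_i(x_t)-\nabla F_i(x_0)$ for $0\le t<S$. Extend this by $g_i(t)=0$ for $t<0$ and $g_i(t)=g_i(S-1)$ for $t\ge S$.

Let $Z$ be the delay operator, $(Zg)(t)=g(t-1)$. For $s\ge1$ define
$$A_s=\frac1s\sum_{r=0}^{s-1}Z^r,\qquad P_s=A_s\,\frac{5Z^s-3Z^{2s}}2,\qquad D_s=(I-Z^s)^2\,\frac{10I+9Z^s+3Z^{2s}}4,$$
and let $D_0=(I-Z)(I-\frac32Z)$. Using $A_{2s}=A_s(I+Z^s)/2$, direct multiplication gives
$$I-P_1=D_0,\qquad P_s-P_{2s}=A_sZ^sD_s .$$
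Since $(P_Sg_i)(t)=0$ for $t<S$, summing over the lags gives
$$g_i(t)=(D_0g_i)(t)+\sum_{s\in\mathcal S}\frac1s\sum_{r=s}^{2s-1}(D_sg_i)(t-r),\qquad t<S. \tag{4}$$

A lag-$s$ request issued to executor $i$ at step $t$ returns $(D_sg_i)(t)$. This needs at most five gradients, at points already known. Let $d_s(t)$ be the average of the $b_s$ answers, with $d_s(t)=0$ for $t<0$. The update is
$$v_t=\nabla F(x_0)+d_0(t)+\sum_{s\in\mathcal S}\frac1s\sum_{r=s}^{2s-1}d_s(t-r),\qquad x_{t+1}=x_t-\frac{v_t}{12L}.$$
It uses only requests due by step $t$.

**Proposition IV.2.** *In every epoch,*
$$\sum_{t=0}^{S-1}\mathbb E\|v_t-\nabla F(x_t)\|^2\le128L^2\sum_{t=0}^{S-1}\mathbb E\|x_{t+1}-x_t\|^2 .$$

*Proof.* Write $\|f\|_*^2=\frac1n\sum_i\sum_{t\in\mathbb Z}\|f_i(t)\|^2$. Consider the sampling errors $d_s(t)-\frac1n\sum_i(D_sg_i)(t)$. Given the draws made before step $t$, they are centered and independent over $s$. Their conditional variances are at most $\frac1{nb_s}\sum_i\|(D_sg_i)(t)\|^2$. In particular, errors with different pairs $(s,t)$ are orthogonal.

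An error of lag $s\ge1$ enters at most $s$ updates, with coefficient $1/s$. By (4), the left side of the claim is thus at most
$$\mathbb E\Big[\|D_0g\|_*^2+\sum_{s\in\mathcal S}s^{-2}\|D_sg\|_*^2\Big]. \tag{5}$$

Let $E_s=s^{-2}\|(I-Z^s)g\|_*^2$. The operator $Z$ is an isometry, so the parallelogram law applied to $(I-Z^s)g$ and $Z^s(I-Z^s)g$ gives
$$s^{-2}\|(I-Z^s)^2g\|_*^2=4(E_s-E_{2s}).$$
Therefore (5) is at most
$$\Big[\big(\tfrac52\big)^2+4\big(\tfrac{11}2\big)^2\Big]\mathbb EE_1\le128\,\mathbb EE_1 .$$
Mean-square smoothness gives $E_1\le L^2\sum_t\|x_{t+1}-x_t\|^2$. $\square$

*Proof of the upper bound in Theorem II.1.* The function $F$ is $L$-smooth, so
$$F(x_{t+1})\le F(x_t)-\frac1{24L}\Big(\|\nabla F(x_t)\|^2+\tfrac{11}{12}\|v_t\|^2-\|v_t-\nabla F(x_t)\|^2\Big).$$
Sum over all steps and epochs. Since $128/144<11/12$, Prop. IV.2 gives $\sum\mathbb E\|\nabla F(x_t)\|^2\le24L\Delta$.

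Let $S$ be the largest power of two not exceeding $\min(\sqrt n,K)$. Run $\lceil96K/S\rceil$ epochs, and output $x_t$ at a uniformly chosen step. Its expected squared gradient norm is at most $\epsilon^2/4$, so the method is correct.

By Prop. IV.1, the expected time is at most $C(K/S)(M_n+S\rho_n)$. We conclude using $K/S\le2\max(1,K/\sqrt n)$ and $M_n\le\sqrt n\rho_n$. $\square$

### C. Convex losses

We use the same graph with larger batches:
$$b_{2^j}=2^j\min\{(j+1)^2,\,(J-j)^2,\,J\},\qquad0\le j<J .$$
They satisfy $s\le b_s\le Js$, $\ \sum_{s\in\mathcal S}b_s\le6S$, and $\sum_{s\in\mathcal S}s/b_s\le5$.

Define $a_s$, for $s\in\mathcal S\cup\{S\}$, as the coefficients of the linear form
$$\sum_sa_sG_s=G_1+\sum_{s\in\mathcal S}\frac2{b_s}(G_s+G_{2s}). \tag{6}$$
Then $1\le\sum a_s\le9$ and $\sum sa_s\le31$. Put $w_s=a_s/\sum_ra_r$ and $\mu=\sum_s(s+1)w_s\le32$.

An epoch starts from $y_0,z_0\in X$, with its opening round at $y_0$. Set $y_t=y_0$ for $t<0$. For a parameter $\gamma\le1/2$, and with $\Pi_X$ the projection onto $X$, iterate
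$$x_t=\gamma z_t+(1-\gamma)\sum_sw_sy_{t-s},\qquad z_{t+1}=\Pi_X\Big(z_t-\frac{v_t}{19L\gamma}\Big),\qquad y_{t+1}=x_t+\gamma(z_{t+1}-z_t).$$
All these points lie in $X$.

The lag-0 request of step $t$ returns $\nabla F_i(x_t)-\nabla F_i(y_{t-1})$. A lag-$s$ request due at step $t$ returns $\nabla F_i(y_{t-s})-\nabla F_i(y_{t-2s})$, a difference that is zero for $t<s$. The vector $v_t$ is $\nabla F(y_0)$ plus the averages of the batches due at step $t$. The next epoch starts from $z_S$ and from the point $\mu^{-1}\sum_sw_s\sum_{r=0}^sy_{S-r}$.

Let $x^*$ minimize $F$ on $X$. The *error* of a random point $y$ is $\mathbb EF(y)-F(x^*)$.

**Proposition IV.3.** *Run $m\ge512$ steps, a whole number of epochs, with $\gamma=256/m$ and starting from $y_0$ of error $e$. The average over these steps of $\sum_sw_sy_{t-s}$ has error at most $e/8+2^{14}LR^2/m^2$.*

*Proof.* Condition on the batches due before step $t$. Those due at step $t$ have not influenced the iterates, and their means telescope. Hence $v_t$ is unbiased for $\nabla F(x_t)$. Its variance is at most (6), evaluated at $G_s=\frac1n\sum_i\|\nabla F_i(x_t)-\nabla F_i(y_{t-s})\|^2$. Convexity and smoothness of each $F_i$ give the standard bound $G_s\le2LB_s$, where
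$$B_s=F(y_{t-s})-F(x_t)-\langle\nabla F(x_t),y_{t-s}-x_t\rangle .$$
The variance is therefore at most $18L\sum_sw_sB_s$.

Smoothness, Young's inequality and the optimality condition for the projection give
$$F(y_{t+1})\le F(x_t)+\gamma\langle v_t,x^*-z_t\rangle+\frac{\|v_t-\nabla F(x_t)\|^2}{36L}+\frac{19L\gamma^2}2\big(\|z_t-x^*\|^2-\|z_{t+1}-x^*\|^2\big).$$
By convexity and the definition of $x_t$,
$$F(x_t)+\gamma\langle\nabla F(x_t),x^*-z_t\rangle\le\gamma F(x^*)+(1-\gamma)\sum_sw_s\big(F(y_{t-s})-B_s\big).$$
Since $1-\gamma\ge1/2$, the terms $B_s$ absorb the variance.

Let $e_t$ be the error of $y_t$, and define
$$\Phi_t=\sum_sw_s\sum_{r=0}^se_{t-r}+\frac{19L\gamma^2}2\,\mathbb E\|z_t-x^*\|^2 .$$
The two inequalities give $\Phi_{t+1}\le\Phi_t-\gamma\sum_sw_se_{t-s}$. By convexity, starting a new epoch does not increase $\Phi$. Initially $\Phi\le32e+38L\gamma^2R^2$. Sum over the steps and divide by $\gamma m$. $\square$

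*Proof of the upper bound in Theorem II.2.* One full projected gradient step from $0$ gives error at most $LR^2/2$. Then apply Prop. IV.3 in phases of $m=512,1024,\dots$ steps, each started from the previous output. In a phase of length $m$, let $S$ be the largest power of two not exceeding $\min(m,\sqrt n)$. By induction, the error after that phase is at most $2^{15}LR^2/m^2$. It falls below $\epsilon/4$ after $O(K)$ steps in total, so the method is correct.

At most $\log_2n$ phases have $m<\sqrt n$, and each has one opening round. In every other phase, the opening rounds cost $(m/S)M_n\le2m\rho_n$. Prop. IV.1 with $\kappa=\max(J,1)$ now gives the general bound.

If $\mathbb E\tau^{2+\eta}<\infty$, note that $\sum_{s\in\mathcal S,\,s<x}b_s=O(x^{1+\eta})$. With $\theta=1$, the sum in (3) is $O(\mathbb E(N\tau)^{2+\eta})=O(1)$.

If $\mathbb P(\tau>t)=\Theta(t^{-\beta})$ with $1<\beta<2$, then $\mathbb E[N\tau\mathbf 1\{N\tau>x\}]=O(x^{1-\beta})$. The sum in (3) is
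$$O\Big(\theta^{1-\beta}\sum_{j<J}2^{j(2-\beta)}(J-j)^2\Big)=O(\theta^{1-\beta}S^{2-\beta}).$$
For $\theta=S^{2/\beta-1}$ this is $O(\theta)$. Finally, $\theta\le n^{1/\beta-1/2}=O(M_n/\sqrt n)=O(\rho_n)$. $\square$

## V. Evaluation on the Reference Distributions

The table gives the order in $n$ of the expected time divided by $K$, for $K\ge\sqrt n\log(2n)$ and for the three families considered in [1]. The values of $\rho_n$ follow from Lemma II.3 and from $\rho_n\ge\max(1,M_n/\sqrt n)$.

| Task times | Clique | Lower bound for static methods | Best dependency graph |
|---|---|---|---|
| Uniform | $1$ | $1$ | $1$ |
| Exponential | $\log n$ | $1$ | $1$ |
| Pareto, $\beta>2$ | $n^{1/\beta}$ | $n^{1/\beta}/\log n$ | $1$ |
| Pareto, $\beta=2$ | $\sqrt n$ | $\sqrt n/\log n$ | $\sqrt{\log n}$ |
| Pareto, $1<\beta<2$ | $n^{1/\beta}$ | $n^{1/\beta}/\log n$ | $n^{1/\beta-1/2}$ |

In class (N) the last column is tight in every row. In class (C) it is tight except at $\beta=2$, where our bounds are $\sqrt{\log n}$ and $\log n$. These are statements about orders of growth. We have not optimized the constants or run experiments.

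## VI. Related Work and Discussion

The closest work is [1], continued in [5]. Both study consensus methods on static topologies. Zeng, Tan and Xia [6] relate the throughput of heavy-tailed fork-join networks to their volume growth. For planar last passage percolation, finite variance does not ensure linear growth [7], and the exact condition is found in [8]. In [6]–[8] the graph is given. Prop. III.3 instead applies to every graph that can support learning.

Woodworth et al. [3] bound the optimization error in terms of the depth and size of a task graph, without random durations. Time complexities for workers with deterministic speeds are established in [9]. The finite-sum case is treated in [10], where every worker can access all the data. Begunov and Tyurin [11] show that synchronous SGD is nearly optimal in many regimes with sub-exponential task times. We know of no earlier characterization over all dependency graphs and all distributions.

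Two known complexities are special cases of Theorem II.1. Constant task times give the bound $\Theta(K)$ of [12]. If $\tau=n$ with probability $1/n$ and $\tau=0$ otherwise, we get $\Theta(n+K\sqrt n)$, which is the sequential finite-sum complexity [13], [14]. Our nonconvex method also uses only $O(n+K\sqrt n)$ gradients.

Several ingredients come from earlier work. The hard functions adapt the hidden chains of [12] and [15]. Placing alternate links on distant nodes, as in Prop. III.2, follows [16], and the rest of that proof is standard ball growing. The replacement in Step 2 of Prop. III.3 is McDiarmid's clutter percolation argument [17]. Nested gradient differences are due to Zhou, Xu and Gu [18], and Sect. IV-C is a multi-anchor form of Katyusha [19]. Telescoping second differences over dyadic scales is a classical Littlewood–Paley device. What is new here is the random multiscale list and its conversion into waiting time, together with the stale estimator and graph that attain the resulting bound.

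Our lower bounds concern graphs chosen in advance. They do not cover timeouts, backup workers, asynchronous updates, or graphs selected from observed gradients. In return, the iterates of the methods studied here do not depend on the timing, so their accuracy guarantees remain valid for heterogeneous executors.

## VII. Conclusions

For mean-square smooth nonconvex losses in unrestricted dimension, with i.i.d. task times and free communication, the best dependency graph chosen in advance takes time $\Theta(M_n+K\rho_n)$. Its cost per iteration is bounded in $n$ exactly when task times have finite variance. Deterministic static topologies gain at most a logarithmic factor over the clique, while random sampling with graded staleness gains a power of $n$ under power-law tails. For convex losses, whether the factor $\sqrt{\log n}$ can be removed for every distribution remains open.
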